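# Nonparametric Regression on Manifolds using Deep ReLU Networks: A Short Proof by Maxima of Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jiang, Liao and Zhao proved that least squares over deep ReLU networks recovers a $\beta$-Hölder function on a $d$-dimensional submanifold of $\mathbb R^D$ with mean squared error of order $(n^{-2\beta/(2\beta+d)}+D/n)\log^3 n$. This paper gives a short proof of that theorem and of the approximation theorem behind it. After one linear projection, the target is within $\epsilon$ of the maximum of $O(\epsilon^{-d/\beta})$ polynomials of fixed degree in a fixed number of variables, and ReLU networks compute maxima exactly. No partition of unity, chart determination or multiplication sub-network is needed. The resulting network is also smaller. It has $O(\epsilon^{-d/\beta}+D)$ nonzero parameters, all in $[-1,1]$, and it lowers $\log^3 n$ to $\log^2 n$.

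## 1 Introduction

Deep networks learn from inputs with many thousands of coordinates, using far fewer samples than worst-case theory requires. For a $\beta$-Hölder function of $D$ variables, the minimax mean squared error from $n$ samples is of order $n^{-2\beta/(2\beta+D)}$, which barely decreases when $D$ is large.

One explanation is that the inputs have few degrees of freedom. Chen, Jiang, Liao and Zhao (2022), cited below as CJLZ, made this precise for inputs on a $d$-dimensional manifold. In their theorem $d$ replaces $D$ in the exponent, and the remaining dependence on $D$ is mild. Their network decides which charts contain the input, approximates the function in each chart, and multiplies the results together. We show that a single maximum can do all of this localization.

### 1.1 Summary of main results

Let $\mathcal M\subset\mathbb R^D$ be a $d$-dimensional manifold. We observe $y_i=f_0(x_i)+\xi_i$ for $i=1,\dots,n$, where the $x_i$ are i.i.d. with law $\mathcal D_x$ on $\mathcal M$ and the $\xi_i$ are sub-Gaussian with variance proxy $\sigma^2$. A ReLU network with $L$ layers is a function

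$$f(x)=W_L\,\mathrm{ReLU}\big(W_{L-1}\cdots\mathrm{ReLU}(W_1x+b_1)\cdots+b_{L-1}\big)+b_L .$$

The class $\mathcal F(R,\kappa,L,p,K)$ consists of such networks with $\|f\|_\infty\le R$, at most $p$ neurons per hidden layer, and at most $K$ nonzero parameters, all in $[-\kappa,\kappa]$. The estimator and its error are

$$\hat f_n\in\operatorname*{argmin}_{f\in\mathcal F(R,\kappa,L,p,K)}\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2,\qquad \mathcal E(f)=\int_{\mathcal M}(f-f_0)^2\,d\mathcal D_x . \tag{1}$$

CJLZ show that a $\beta$-Hölder function on $\mathcal M$ is approximated within $\epsilon$ by a network with bounded weights, depth $O(\log(D/\epsilon))$, width $O(\epsilon^{-d/\beta}+D)$, and $O(\epsilon^{-d/\beta}\log(1/\epsilon)+D\log(D/\epsilon))$ parameters. For the corresponding class they deduce

$$\mathbb E\,\mathcal E(\hat f_n)\le c'(R^2+\sigma^2)\Big(n^{-\frac{2\beta}{2\beta+d}}+\frac Dn\Big)\log^3n, \tag{2}$$

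where $c'$ depends on $D$ only through $\log D$.

We prove both results under the same assumptions, using two observations.

1. Let $A$ project onto the span of a coarse net of $\mathcal M$ and the directions of its charts. Every point of $\mathcal M$ is close to this span, so points with close projections share a chart. Taylor's estimate then holds on all of $\mathcal M$ in the variable $Ax$, whose dimension is bounded independently of $D$.

2. Let $T_z$ be the Taylor polynomial at $z$ and let $q\ge\beta$ be even. With $z$ ranging over an $h$-net,
$$f(x)=\max_z\Big\{T_z(A(x-z))-C_0h^{\beta-q}\|A(x-z)\|^q\Big\}+O(h^\beta).$$
The expressions in braces lie in one polynomial space of bounded dimension. The network approximates a basis of that space once and then takes a maximum.

The statistical bound follows from one exponential moment and a count of parameters. Beyond calculus and linear algebra, the only result we import is a lower bound on the volume of small balls in $\mathcal M$.

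### 1.2 Related Work

CJLZ and Schmidt-Hieber (2019) reduce to Euclidean approximation through charts and a partition of unity. The most compact version of this argument that we know is in Petersen and Zech (2024, Section 8.3), which does not track the dependence on $D$. These proofs rest on a Euclidean theorem in the style of Yarotsky (2017), which needs a second partition of unity and approximate products. The proof below uses neither partition and assumes no Euclidean approximation theorem.

Nakada and Imaizumi (2020) work with an ambient grid and the Minkowski dimension. Nagler and Langer (2026) obtain sharper logarithmic factors than ours through a memorization construction, with constants depending on $D$. Linear dimension reduction is used for networks by Shen, Yang and Zhang (2020) and Jiao et al. (2023). Projection onto the span of a net appears, for another purpose, in Fefferman, Mitter and Narayanan (2016).

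The closest precedent for our maximum is the extension formula of McShane (1934). Beck, Jentzen and Kuckuck (2022) implement it with ReLU networks for Lipschitz functions. Balázs (2026) uses it for Lipschitz regression at the intrinsic rate, and also treats a variant with a quadratic penalty. Maxima of quadratics are standard in max-plus approximation (Fleming and McEneaney, 2000). Our contribution is to carry this device to every order of smoothness and to combine it with the projection above.

The remaining tools are known, and we include their proofs. The squaring network is due to Yarotsky (2017). Polynomial features are shared among local approximants in Schmidt-Hieber (2020), and their expression through powers of affine functions is classical. Weight size is traded for depth in Elbrächter et al. (2021). The oracle inequality uses the exponential moment method of Barron (1991) and Zhang (2006). The covering bound is the usual one, as in Schmidt-Hieber (2020) and CJLZ.

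### 1.3 Roadmap and Notations

Section 2 fixes the geometric setting and Section 3 states the theorems. Sections 4 and 5 prove them in full, and Section 6 concludes. The appendices serve only to compare our constants with those of CJLZ.

We write $t_+=\mathrm{ReLU}(t)=\max\{t,0\}$, $\|\cdot\|$ for the Euclidean norm, $\mathcal B(x,t)$ for an open Euclidean ball, and $\|f\|_\infty=\sup_{\mathcal M}|f|$. The letter $\nu$ denotes a multi-index in $\mathbb N^d$.

## 2 Preliminaries

Let $\mathcal M\subset\mathbb R^D$ be a compact smooth submanifold without boundary, of dimension $d\ge1$. In particular $D\ge2$.

**Definition 1 (Reach).** The reach $\tau$ is the largest number such that every point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point in $\mathcal M$.

**Proposition 1** (Niyogi, Smale and Weinberger, 2008, Lemma 5.3). *Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$. For $x\in\mathcal M$ and $0<t\le\tau/4$,*

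$$\mathrm{vol}(\mathcal M\cap\mathcal B(x,t))\ge\big(1-t^2/(4\tau^2)\big)^{d/2}\omega_d\,t^d .$$

For $0<h\le\tau/4$, let $Z_h$ be a maximal subset of $\mathcal M$ with pairwise distances at least $h$. Every point of $\mathcal M$ is at distance less than $h$ from $Z_h$. The balls of radius $h/2$ about the points of $Z_h$ are disjoint, so

$$|Z_h|\le C_d\,\mathrm{vol}(\mathcal M)\,h^{-d}, \tag{3}$$

where $C_d$ depends only on $d$.

As in CJLZ, smoothness is measured in a fixed atlas $\{(U_i,P_i)\}$ of projections onto tangent spaces. Thus $P_i(x)=V_i^\top(x-c_i)$, where $V_i\in\mathbb R^{D\times d}$ has orthonormal columns, and $P_i$ maps the open set $U_i\subset\mathcal M$ homeomorphically onto an open subset of $\mathbb R^d$.

**Definition 2 (Hölder Functions on $\mathcal M$).** Let $s\ge1$ be an integer, $\alpha\in(0,1]$ and $\beta=s+\alpha$. We write $f\in\mathcal H^{s,\alpha}(\mathcal M)$ if each $g=f\circ P_i^{-1}$ is $C^s$ on $P_i(U_i)$ and satisfies there

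$$|\partial^\nu g|\le1\quad(|\nu|\le s),\qquad |\partial^\nu g(u)-\partial^\nu g(v)|\le\|u-v\|^\alpha\quad(|\nu|=s).$$

The atlas enters our bounds through a single Lebesgue number.

**Definition 3 (Atlas Radius).** A number $0<r\le\min\{1,\tau/4\}$ is an atlas radius if every $a\in\mathcal M$ has a chart with

$$\mathcal M\cap\mathcal B(a,4r)\subset U_i\qquad\text{and}\qquad\mathcal B(P_i(a),4r)\subset P_i(U_i). \tag{4}$$

Such a number always exists. Each $a$ satisfies both inclusions with some radius $2t_a>0$ in place of $4r$. Finitely many balls $\mathcal B(a,t_a)$ cover $\mathcal M$. Since $P_i$ is $1$-Lipschitz, it suffices to take $4r$ below the least of these $t_a$.

## 3 Main Results

The assumptions are those of CJLZ.

**Assumption 1.** $\mathcal M$ is as in Section 2 and lies in $[-B,B]^D$.

**Assumption 2.** $\mathcal M$ has reach $\tau>0$.

**Assumption 3.** $f_0\in\mathcal H^{s,\alpha}(\mathcal M)$.

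**Assumption 4.** The $\xi_i$ are i.i.d., centered, independent of the inputs, and satisfy $\mathbb Ee^{t\xi_i}\le e^{t^2\sigma^2/2}$ for all $t\in\mathbb R$.

Fix an atlas radius $r$. From now on, $c$ and $C$ denote constants depending only on $d$, $s$, $B$, $\mathrm{vol}(\mathcal M)$ and $r$, and $C$ may change from line to line. Appendix A bounds $1/r$ by quantities on which the constants of CJLZ already depend, so no new dependence is introduced.

### 3.1 Universal Approximation Theory

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $c$ with the following property. Let $\epsilon\in(0,1)$, and let $L,p,K$ be integers with*

$$L\ge c\log(D/\epsilon),\qquad p\ge c\,\epsilon^{-d/\beta},\qquad K\ge c\,(\epsilon^{-d/\beta}+D+L).$$

*Then for every $f\in\mathcal H^{s,\alpha}(\mathcal M)$ there is $\tilde f\in\mathcal F(\|f\|_\infty,1,L,p,K)$, with at most $K$ neurons, such that $\|\tilde f-f\|_\infty\le\epsilon$.*

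The smallest choices give $K=O(\epsilon^{-d/\beta}+D)$. The depth, width, size and weight bound are therefore all within those of Theorem 1 in CJLZ.

### 3.2 Statistical Estimation Theory

**Theorem 2.** *Let Assumptions 1–4 hold, let $n\ge2$, and put $N=n^{d/(2\beta+d)}$. With $c$ as in Theorem 1, suppose that*

$$L\ge c\log(nD),\quad p\ge cN,\quad K\ge c(N+D+L),\quad R\ge\|f_0\|_\infty,\quad\kappa\ge1 .$$

*Then every measurable minimizer in (1) satisfies*

$$\mathbb E\,\mathcal E(\hat f_n)\le5n^{-\frac{2\beta}{2\beta+d}}+200(R^2+\sigma^2)\frac{KL}{n}\log\big(\kappa(p+D)(1+B)n\big).$$

Three remarks relate this to Theorem 2 of CJLZ.

1. Their class has $L\asymp\log(nD)$, $p\asymp N+D$, $K\asymp N\log n+D\log(nD)$, $R=\|f_0\|_\infty$ and constant $\kappa$. The terms in $D$ are suppressed in their statement, but come from their Theorem 1 and produce the term $D/n$. For this class, with $C$ also depending on $\kappa$, Theorem 2 gives
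$$\mathbb E\,\mathcal E(\hat f_n)\le5n^{-\frac{2\beta}{2\beta+d}}+C(R^2+\sigma^2)\Big(n^{-\frac{2\beta}{2\beta+d}}+\frac Dn\Big)\log^3(nD). \tag{5}$$

2. Since $\log(nD)\le(1+\log_2D)\log n$, bound (5) becomes (2) when its first term is absorbed into its second. This is valid once $(R^2+\sigma^2)\log^3n\ge1$, and for all $n\ge2$ if $c'$ may depend on a positive lower bound for $R^2+\sigma^2$. The original proof makes the same absorption tacitly. Appendix B shows that (2) needs such a convention.

3. For the smallest class allowed by Theorem 2, we have $\kappa=1$ and $K=O(N+D)$. Then (5) holds with $\log^2$ in place of $\log^3$.

## 4 Proof of Approximation Theory

The only function that the network has to approximate is one power of one variable.

**Lemma 1.** *Let $q\ge2$ be a power of two and $k\ge1$ an integer. There is a network $S:[0,1]\to[0,1]$ with $|S(t)-t^q|\le q4^{-k}$. It has $k\log_2q$ hidden layers of three neurons each, and its parameters lie in $[-4,4]$.*

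*Proof.* We use Yarotsky's recursion. Put $u_0=v_0=t$ and

$$u_j=2(u_{j-1})_+-4(u_{j-1}-\tfrac12)_+,\qquad v_j=(v_{j-1})_+-4^{-j}u_j .$$

Each step takes one layer of three neurons. We have $u_j=2\min\{u_{j-1},1-u_{j-1}\}\in[0,1]$, and hence $4u_{j-1}(1-u_{j-1})=u_j+u_j(1-u_j)$. By induction,

$$v_j=t^2+4^{-j}u_j(1-u_j)\qquad\text{and}\qquad0\le v_j\le t .$$

So $t\mapsto v_k$ maps $[0,1]$ into itself and is within $4^{-k}$ of $t^2$. Let $S$ be its $(\log_2q)$-fold iterate. Each application turns an error $\eta$ into at most $2\eta+4^{-k}$, so the final error is at most $(q-1)4^{-k}$. ∎

Now fix $f\in\mathcal H^{s,\alpha}(\mathcal M)$. We prove Theorem 1 in five steps.

**Step 1. One linear projection.** For each $a\in Z_r$ choose a chart satisfying (4), and denote it by $(U_a,P_a)$, with matrix $V_a$. Let $E\subset\mathbb R^D$ be the span of the points $a\in Z_r$ and the columns of all the $V_a$. By (3),

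$$m=\dim E\le(d+1)|Z_r|\le C .$$

Let the rows of $A\in\mathbb R^{m\times D}$ be an orthonormal basis of $E$. Every point of $\mathcal M$ is within $r$ of $E$. Splitting $x-z$ into its components in $E$ and $E^\perp$ gives

$$\|A(x-z)\|\le\|x-z\|\le\|A(x-z)\|+2r\qquad(x,z\in\mathcal M). \tag{6}$$

**Lemma 2.** *Let $C_0=(1+e^d)r^{-\beta}$. For each $z\in\mathcal M$ there is a polynomial $T_z$ on $\mathbb R^m$, of degree at most $s$ and with coefficients bounded by $C$, such that*

$$|f(x)-T_z(A(x-z))|\le C_0\|A(x-z)\|^\beta\qquad\text{for all }x\in\mathcal M .$$

*Proof.* Choose $a\in Z_r$ with $\|z-a\|<r$. Put $g=f\circ P_a^{-1}$ and

$$T_z(w)=\sum_{|\nu|\le s}\frac{\partial^\nu g(P_a(z))}{\nu!}\,(V_a^\top A^\top w)^\nu .$$

The derivatives are bounded by $1$, and $V_a^\top A^\top$ has operator norm at most $1$. This bounds the coefficients in terms of $d,s,m$. Since $\sum_\nu1/\nu!=e^d$, it also gives $|T_z(w)|\le e^d\max\{1,\|w\|\}^s$.

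Let $w=A(x-z)$. The columns of $V_a$ lie in $E$, so $V_a^\top A^\top A=V_a^\top$. Hence $V_a^\top A^\top w=P_a(x)-P_a(z)$, and this vector has norm at most $\|w\|$.

If $\|w\|\le r$, then $\|x-a\|<4r$ by (6). By (4), $x\in U_a$ and the segment from $P_a(z)$ to $P_a(x)$ lies in $P_a(U_a)$. Taylor's theorem gives a point $\zeta$ on this segment with

$$|f(x)-T_z(w)|\le\sum_{|\nu|=s}\frac{|\partial^\nu g(\zeta)-\partial^\nu g(P_a(z))|}{\nu!}\,\|w\|^s\le e^d\|w\|^\beta .$$

If $\|w\|>r$, then $\max\{1,\|w\|\}\le\|w\|/r$, so $|f(x)|+|T_z(w)|\le(1+e^d)(\|w\|/r)^\beta$. ∎

**Step 2. A maximum of polynomials.** Let $q$ be the least power of two with $q\ge s+1$, and put $h=(\epsilon/(3C_0))^{1/\beta}$. Then $h\le r$, and $|Z_h|\le C\epsilon^{-d/\beta}$ by (3). For $z\in Z_h$ and $u\in\mathbb R^m$ define

$$Q_z(u)=T_z(u-Az)-C_0h^{\beta-q}\|u-Az\|^q .$$

This is a polynomial of degree $q$, because $q$ is even.

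**Lemma 3.** *For every $x\in\mathcal M$, we have $\big|f(x)-\max_{z\in Z_h}Q_z(Ax)\big|\le2C_0h^\beta=2\epsilon/3$.*

*Proof.* Put $t=\|A(x-z)\|/h$. By Lemma 2,

$$-C_0h^\beta(t^\beta+t^q)\le Q_z(Ax)-f(x)\le C_0h^\beta(t^\beta-t^q).$$

Since $q\ge\beta$, we have $t^\beta-t^q\le1$ for every $z$. For the $z$ nearest to $x$ we have $t\le1$, so $t^\beta+t^q\le2$. ∎

**Step 3. A shared basis.** The $q$-th powers of affine functions span the polynomials of degree at most $q$ on $\mathbb R^m$. To see this, take each $X_i$ to be a coordinate or the constant $1$ in the inclusion–exclusion identity

$$q!\,X_1\cdots X_q=\sum_{I\subset\{1,\dots,q\}}(-1)^{q-|I|}\Big(\sum_{i\in I}X_i\Big)^q .$$

Fix a basis $\ell_1^q,\dots,\ell_J^q$ of this form, depending only on $m$ and $q$, and scaled so that $\|\nabla\ell_j\|+|\ell_j(0)|\le1$. Here $J=\binom{m+q}{q}\le C$.

Put $B_D=\max\{1,B\sqrt D\}$. On $\mathcal M$ we have $\|Ax\|\le B_D$, so

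$$t_j(x)=|\ell_j(Ax)|/B_D\in[0,1].$$

Expanding $Q_z$ in monomials gives coefficients at most $C(B_D/h)^q$ in absolute value. Changing to the basis $\ell_j^q$ costs a factor $C$, and $\ell_j(Ax)^q=B_D^q\,t_j(x)^q$. Therefore

$$Q_z(Ax)=\sum_{j=1}^J\theta_{zj}\,t_j(x)^q,\qquad\sum_{j=1}^J|\theta_{zj}|\le H:=C(B_D^2/h)^q .$$

We take $H\ge1$, and note that $\log H\le C\log(D/\epsilon)$.

Apply Lemma 1 with the least $k$ such that $qH4^{-k}\le\epsilon/3$. Then $k\le C\log(D/\epsilon)$. By Lemma 3, the function

$$F(x)=\max_{z\in Z_h}\ \sum_{j=1}^J\theta_{zj}\,S(t_j(x)) \tag{7}$$

satisfies $\|F-f\|_\infty\le\epsilon$. Let $\tilde f$ be $F$ clipped to $[-R_f,R_f]$, where $R_f=\|f\|_\infty\le1$. Clipping does not increase the error.

**Step 4. Size of the network.** The following stages compute $\tilde f$ exactly.

- The $t_j$ take one layer of $2J$ neurons, by $|y|=y_++(-y)_+$.
- The $J$ copies of $S$ take $k\log_2q$ layers of $3J$ neurons. The sums in (7) are linear in the last of these layers, so they need no neurons of their own.
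- The maximum is a binary tree of the operations $\max\{y,y'\}=(y-y')_++(y')_+-(-y')_+$, with entries repeated to make their number a power of two. It has at most $1+\log_2|Z_h|$ layers and $6|Z_h|$ neurons in total.
- Clipping is the layer $y\mapsto(y+R_f)_+-(y-R_f)_+-R_f$.

The depth is at most $C\log(D/\epsilon)$ and the width is at most $C\epsilon^{-d/\beta}$. The first layer has at most $2J(D+1)$ parameters, and every later neuron has at most $\max\{3J,6\}$ inputs. So there are at most $C(\epsilon^{-d/\beta}+D+\log(D/\epsilon))$ neurons and nonzero parameters. All parameters are bounded by $4$, except in the first layer of the tree, where they are bounded by $8H$.

**Step 5. Normalizing the weights.** Choose integers $\mu_l\ge0$ such that $2^{\mu_l}$ bounds the parameters of layer $l$. By Step 4 we can do so with $\mu=\sum_l\mu_l\le C\log(D/\epsilon)$. Divide $W_l$ by $2^{\mu_l}$ and $b_l$ by $2^{\mu_1+\dots+\mu_l}$. All parameters now lie in $[-1,1]$. Since ReLU is positively homogeneous, the network computes $2^{-\mu}\tilde f$.

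Append $\mu$ layers computing $2y=y_++y_+-(-y)_+-(-y)_+$. Then append layers computing $y=y_+-(-y)_+$ until the depth is exactly $L$. These layers have at most four neurons each, keep all parameters in $[-1,1]$, and add $O(L)$ parameters. Taking $c$ large enough proves Theorem 1. ∎

## 5 Proof of the Statistical Estimation Theory

Write $\mathcal F=\mathcal F(R,\kappa,L,p,K)$. We may assume $R>0$, since otherwise $\hat f_n=f_0=0$. Let $\mathcal N(\delta)$ be the least size of a subset of $\mathcal F$ that comes within $\delta$ of every element of $\mathcal F$ in $\|\cdot\|_\infty$.

### 5.1 Bias and Variance Characterization

One exponential moment handles the noise and the random design together.

**Lemma 4.** *For every $\delta>0$,*

$$\mathbb E\,\mathcal E(\hat f_n)\le4\inf_{f\in\mathcal F}\mathcal E(f)+16(R^2+\sigma^2)\frac{\log\mathcal N(\delta)}{n}+(20R+8\sigma)\delta .$$

*Proof.* For $f\in\mathcal F$ put $g=f-f_0$, so that $|g|\le2R$, and define

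$$\mathcal E_n(f)=\frac1n\sum_{i=1}^n\big(g(x_i)^2-2\xi_ig(x_i)\big),\qquad\Delta(f)=\mathcal E(f)-4\mathcal E_n(f).$$

The objective in (1) equals $\mathcal E_n(f)+\frac1n\sum_i\xi_i^2$, so $\hat f_n$ minimizes $\mathcal E_n$. Also $\mathbb E\,\mathcal E_n(f)=\mathcal E(f)$ for fixed $f$. Hence

$$\mathbb E\,\mathcal E(\hat f_n)\le4\inf_{f\in\mathcal F}\mathcal E(f)+\mathbb E\,\Delta(\hat f_n). \tag{8}$$

Let $\lambda=1/(4(R^2+\sigma^2))$, so that $2\lambda\sigma^2\le1/2$ and $\lambda g^2\le1$. Integrating first over $\xi_1$, and then using $e^{-t}\le1-t/2$ on $[0,1]$, we obtain

$$\mathbb E\,e^{-\lambda(g(x_1)^2-2\xi_1g(x_1))}\le\mathbb E\,e^{-\lambda g(x_1)^2/2}\le1-\frac{\lambda\mathcal E(f)}4\le e^{-\lambda\mathcal E(f)/4}.$$

By independence, $\mathbb E\,e^{n\lambda\Delta(f)/4}\le1$ for each fixed $f$. For a smallest $\delta$-cover $\{f_j\}\subset\mathcal F$, Jensen's inequality gives

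$$\mathbb E\max_j\Delta(f_j)\le\frac4{n\lambda}\log\sum_j\mathbb E\,e^{n\lambda\Delta(f_j)/4}\le\frac{4\log\mathcal N(\delta)}{n\lambda}.$$

Replacing $\hat f_n$ by its nearest $f_j$ changes $g$ by at most $\delta$ and $g^2$ by at most $4R\delta$. Thus

$$\Delta(\hat f_n)\le\max_j\Delta(f_j)+20R\delta+\frac{8\delta}n\sum_{i=1}^n|\xi_i| .$$

Take expectations, use $\mathbb E|\xi_i|\le\sigma$, and substitute into (8). ∎

### 5.2 Covering Number of Neural Networks

**Lemma 5.** *For $\kappa\ge1$ and $0<\delta\le1$,*

$$\log\mathcal N(\delta)\le5KL\log\big(\kappa(p+D)(1+B)/\delta\big).$$

*Proof.* Put $\bar p=p+D$, $G=\kappa\bar p\ge3$ and $\bar B=1+B$. Pad the hidden layers with zeros to width $p$. Each neuron then has at most $\bar p$ parameters, including its bias, and there are at most $L\bar p^2$ parameter positions.

By induction, the outputs of layer $l$ are bounded by $G^l\bar B$ on $\mathcal M$. If the parameters of two networks differ entrywise by at most $\eta$, their largest discrepancy $\gamma_l$ in layer $l$ satisfies $\gamma_l\le G\gamma_{l-1}+\eta G^l\bar B$, with $\gamma_0=0$. So $\gamma_L\le L\eta G^L\bar B$, which equals $\delta$ for $\eta=\delta/(LG^L\bar B)$.

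Split $[-\kappa,\kappa]$ into at most $3\kappa/\eta$ intervals of length at most $\eta$. Group the networks by a list of $K$ positions containing their nonzero parameters, with repeats allowed, and by the interval containing each listed parameter. Choosing one element of $\mathcal F$ from each nonempty group gives a $\delta$-cover. Using $3\le G$, $\kappa\bar p^2\le G^2$ and $L^2\le G^L$, we get

$$\mathcal N(\delta)\le(3\kappa L\bar p^2/\eta)^K\le(G^{2L+3}\bar B/\delta)^K\le(G\bar B/\delta)^{5KL}.\qquad∎$$

### 5.3 Bias-Variance Trade-off

Take $\epsilon=n^{-\beta/(2\beta+d)}$. Then $\epsilon^{-d/\beta}=N$ and $\log(D/\epsilon)\le\log(nD)$, so Theorem 1 gives $\inf_{f\in\mathcal F}\mathcal E(f)\le\epsilon^2$. Lemmas 4 and 5 with $\delta=1/n$ yield

$$\mathbb E\,\mathcal E(\hat f_n)\le4\epsilon^2+80(R^2+\sigma^2)\frac{KL}n\log\big(\kappa(p+D)(1+B)n\big)+\frac{20R+8\sigma}n .$$

Finally, $20R+8\sigma\le1+116(R^2+\sigma^2)$, $1/n\le\epsilon^2$, and the logarithm is at least $1$. Theorem 2 follows. ∎

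## 6 Conclusion

The approximation and estimation theorems of CJLZ follow from a Taylor estimate in one linear projection, a maximum of penalized Taylor polynomials, and one exponential moment. The network never has to identify a chart, because the penalty prevents distant polynomials from overshooting. Sharing one basis among all the polynomials removes a logarithm from the network size and from the risk. The cost is in the constants: the size $J$ of that basis is a polynomial of degree $q\le2s$ in the size of the coarse net.

## References

- Balázs, G. (2026). Near-optimal delta-convex estimation of Lipschitz functions. *J. Mach. Learn. Res.* 27. arXiv:2511.15615.
- Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*.
- Beck, C., Jentzen, A. and Kuckuck, B. (2022). Full error analysis for the training of deep neural networks. *Infin. Dimens. Anal. Quantum Probab. Relat. Top.* 25.
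- Chen, M., Jiang, H., Liao, W. and Zhao, T. (2022). Nonparametric regression on low-dimensional manifolds using deep ReLU networks: function approximation and statistical recovery. *Inf. Inference* 11. arXiv:1908.01842.
- Elbrächter, D., Perekrestenko, D., Grohs, P. and Bölcskei, H. (2021). Deep neural network approximation theory. *IEEE Trans. Inform. Theory* 67.
- Fefferman, C., Mitter, S. and Narayanan, H. (2016). Testing the manifold hypothesis. *J. Amer. Math. Soc.* 29.
- Fleming, W. H. and McEneaney, W. M. (2000). A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. *SIAM J. Control Optim.* 38.
- Jiao, Y., Shen, G., Lin, Y. and Huang, J. (2023). Deep nonparametric regression on approximate manifolds: nonasymptotic error bounds with polynomial prefactors. *Ann. Statist.* 51.
- McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40.
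- Nagler, T. and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.
- Nakada, R. and Imaizumi, M. (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *J. Mach. Learn. Res.* 21.
- Niyogi, P., Smale, S. and Weinberger, S. (2008). Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39.
- Petersen, P. and Zech, J. (2024). *Mathematical Theory of Deep Learning*. arXiv:2407.18384.
- Schmidt-Hieber, J. (2019). Deep ReLU network approximation of functions on a manifold. arXiv:1908.00695.
- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.
- Shen, Z., Yang, H. and Zhang, S. (2020). Deep network approximation characterized by number of neurons. *Commun. Comput. Phys.* 28.
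- Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
- Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inform. Theory* 52.

## Appendix A. The Atlas Radius and the Constants of CJLZ

CJLZ impose the Hölder condition in an atlas whose number of charts $C_{\mathcal M}$ is bounded in terms of $d$, $\tau$ and $\mathrm{vol}(\mathcal M)$. Their constants also depend on derivative bounds for a smooth partition of unity $\{\rho_i\}$ with compact supports $\operatorname{supp}\rho_i\subset U_i$. First derivatives already control $r$.

**Proposition 2.** *If $\|\nabla(\rho_i\circ P_i^{-1})\|\le\Lambda$ for all $i$, then $r=\min\{1,\ \tau/4,\ 1/(4C_{\mathcal M}\Lambda)\}$ is an atlas radius.*

*Proof.* Given $a\in\mathcal M$, choose $i$ with $\rho_i(a)\ge1/C_{\mathcal M}$. Extended by zero, $\rho_i\circ P_i^{-1}$ is $\Lambda$-Lipschitz on $\mathbb R^d$. It is therefore positive on $\mathcal B(P_i(a),4r)$, which gives the second inclusion in (4).

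The map $P_i$ sends $X=\mathcal M\cap\mathcal B(a,4r)$ into that ball. Hence $X\cap U_i=X\cap\operatorname{supp}\rho_i$, and this set is nonempty, open and closed in $X$. The first inclusion follows once $X$ is shown to be connected.

Let $x\in X$. The segment $[a,x]$ stays at distance less than $\tau$ from $\mathcal M$. On it, the nearest-point map $\pi$ is well defined, and it is continuous by uniqueness and compactness. For $y\in[a,x]$,

$$\|\pi(y)-a\|\le\|\pi(y)-y\|+\|y-a\|\le\|x-y\|+\|y-a\|=\|x-a\|<4r .$$

So $\pi([a,x])$ is a path from $a$ to $x$ in $X$. ∎

## Appendix B. The Prefactor in (2)

No estimator satisfies (2) with one constant $c'$ for all $n$ and arbitrarily small $R^2+\sigma^2$.

Take $\sigma=0$ and let $\mathcal M$ be the unit circle. Cover it by four arcs shorter than semicircles, each projected onto the tangent at its midpoint. Let $\mathcal D_x$ be uniform on $2n$ points $z_j$. Choose smooth functions $\psi_j$ with disjoint supports and $0\le\psi_j\le1=\psi_j(z_j)$. For small enough $R>0$, depending on $n$, every function $f_0=R\sum_j\pm\psi_j$ lies in $\mathcal H^{s,\alpha}(\mathcal M)$ and has $\|f_0\|_\infty=R$.

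Choose the signs independently and uniformly. At least $n$ of the points are unobserved, and given the data, each contributes at least $R^2/(2n)$ to the expected error. So some choice of signs has $\mathbb E\,\mathcal E(\hat f_n)\ge R^2/2$. The right side of (2), divided by $R^2$, tends to zero as $n\to\infty$. The convention in the second remark after Theorem 2 is therefore needed in any proof of (2).
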